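# Serializing Temporal-Epistemic Actions: μ-Calculus Preconditions Do Not Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Restricted Dynamic Epistemic Temporal Logic of Renne, Sack and Yap, one action may last several clock ticks. Their embedding theorem shows that these actions include the one-tick actions of the earlier logic YDEL. We determine how far this theorem can be reversed. For each $k\ge2$ we construct a $k$-tick action with Boolean preconditions that is not equivalent, up to bisimulation, to any sequence of shorter restricted actions, even if those may use the full modal μ-calculus in their preconditions. The failure occurs on finite one-agent models, and a variant fails on countable two-agent S5 models. In contrast, once preconditions may use inflationary fixed points, every restricted action of positive duration is equivalent to a sequence of one-tick actions. Finally, for restricted actions with epistemic preconditions, it is EXPTIME-complete to decide whether such a sequence exists in YDEL itself.

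## 1 Introduction

We often learn what happened only after it has happened. A letter fails to arrive on Monday, and on Tuesday we hear that it was sent. An action that spans both days can describe this by pointing to Monday's event. An action confined to Tuesday must use a precondition that recognizes Monday's event from its effects. This paper is about how hard that recognition can be.

Renne, Sack and Yap [13] introduced action models with a temporal relation. They proved that their restricted logic RDETL contains YDEL, in which every action takes one tick [13, Theorem 6.12]. They also observed that the containment is strict, since an RDETL action can be longer. This leaves open whether a long action is merely an abbreviation for a sequence of short ones. We show that it is not, and that neither common knowledge nor any other μ-calculus operator closes the gap.

Section 2 fixes the setting, and Section 3 presents the examples. Section 4 proves the lower bounds, for finite models and for countable S5 models. Section 5 shows that inflationary fixed points close the gap. Section 6 decides which actions with epistemic preconditions can be split within YDEL. Section 7 relates these results to earlier work.

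## 2 Our Setting

Fix a nonempty finite set of agents and a countably infinite set of letters.

**Definition 2.1 (Restricted Models and Actions).** A Kripke model with relations $\to_a$ and a yesterday relation is *restricted* if:

- each world $w$ has at most one yesterday $Yw$, and iterating $Y$ stops after finitely many steps, whose number is the *depth* $d(w)$;
- $w\to_a v$ implies $d(w)=d(v)$ and, if this depth is positive, $Yw\to_a Yv$;
- $w$ and $Yw$ satisfy the same letters.

A *restricted action model* $U$ over a language $L$ is a finite set of events, with relations satisfying the first two conditions and with preconditions $\mathsf{pre}(s)\in L$, such that:

- $\mathsf{pre}(s)$ implies $\mathsf{pre}(Ys)$;
- an event $s$ of depth $0$ has a valid precondition, and its epistemic arrows are exactly the loops $s\to_a s$ for all agents $a$.

A *situation* is a pointed model. An *action* is a pointed action model $(U,s)$, and its *duration* is $d(s)$. For $m\le d(s)$, we write $s[m]$ for the ancestor of $s$ of depth $m$.

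These are the structures of [13, Definitions 6.1 and 6.2], with the conditions regrouped. All models and actions below are restricted. A model is *atemporal* if all its worlds have depth $0$.

*Epistemic* formulas are built from letters with Boolean connectives and the modalities $\Box_a$. The language $L_{\mathsf{SETL}}$ adds the yesterday modality $[Y]$, with dual $\langle Y\rangle$. Update modalities add no expressive power to it [13, Theorem 4.2], so we omit them. The *epistemic depth* of a formula is its nesting depth of modalities $\Box_a$.

The language $L_\mu$ is the modal μ-calculus over the $\Box_a$ and $[Y]$. It expresses common knowledge and all of PDL over these relations. The language MIC is recalled in Section 5. All these languages are invariant under bisimilarity $\simeq$, taken with respect to the epistemic arrows and the steps from $w$ to $Yw$.

**Definition 2.2 (Update).** Let $E(v)$ be the set of events of $U$ that are *executable* at $v$, meaning that their preconditions hold there. The worlds of $M[U]$ are the pairs $(v,s)$ with $s\in E(v)$. Letters are inherited from $v$, and epistemic arrows are componentwise. The yesterday of $(v,s)$ is $(v,Ys)$ if $d(s)>0$, and is $(Yv,s)$ if $d(s)=0<d(v)$.

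We use three standard facts; see [13, Section 5] for the first.

- **(F1)** $M[U]$ is restricted, $d(v,s)=d(v)+d(s)$, and $Y^{d(s)}(v,s)\simeq v$.
- **(F2)** If $v\simeq v'$, then $E(v)=E(v')$ and $(v,s)\simeq(v',s)$ for $s\in E(v)$.
- **(F3)** Bisimilar worlds have equal depths and bisimilar yesterdays.

**Definition 2.3 (Serialization).** A *one-tick action* has one event $\flat$ of depth $0$, and all its other events, including its point, have depth $1$. A sequence of actions *reproduces* $(U,s)$ at a situation if either neither is executable there, or both are and the results are bisimilar. They are *equivalent* if this holds at every situation. A *serialization of $(U,s)$ over $L$* is an equivalent sequence of one-tick actions over $L$.

By [13, Theorem 6.12], the one-tick actions over $L_{\mathsf{SETL}}$ are the actions of YDEL.

A world obtained from $M$ by successive updates *lies over* the world of $M$ from which it came.

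**Lemma 2.4 (Matching).** Let $x$ and $y$ be bisimilar worlds over $v$, possibly obtained by different sequences of updates. If $x\to_a x'$ and $x'$ lies over $u$, then $y\to_a y'$ for some $y'\simeq x'$ that also lies over $u$.

*Proof.* Choose $y''\simeq x'$ with $y\to_a y''$, and let $y''$ lie over $u''$. Going back $d(x)-d(v)$ steps gives $u\simeq u''$, by (F1) and (F3). By (F2), replacing $u''$ with $u$ in $y''$ gives a world $y'\simeq y''$. Since $v\to_a u$, we have $y\to_a y'$. ∎

Bisimilarity over a fixed world can therefore be described by relations on events.

**Definition 2.5 (Links).** A *link* on a set $E$ of events is a relation on $E$ that relates only events of equal depth, and that contains $(Ys,Yt)$ whenever it contains a pair $(s,t)$ of positive depth. We write $Z\Rightarrow_{a,E}Z'$ if the following hold for every $(s,t)\in Z$:

- for each $s'\in E$ with $s\to_a s'$, there is $t'\in E$ with $t\to_a t'$ and $(s',t')\in Z'$;
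- for each $t'\in E$ with $t\to_a t'$, there is $s'\in E$ with $s\to_a s'$ and $(s',t')\in Z'$.

For $s,t\in E(v)$, we write $s\approx_v t$ if $(v,s)\simeq(v,t)$. Let $\approx^0_v$ be the largest link on $E(v)$. Let $\approx^{n+1}_v$ be the largest link $Z$ on $E(v)$ such that $Z\Rightarrow_{a,E(u)}{\approx^n_u}$ whenever $v\to_a u$.

By induction, the $\approx^n_v$ are equivalence relations on $E(v)$ that decrease with $n$.

**Lemma 2.6.**

(a) The relations $\approx_v$ form the largest family of links $Z_v$ on $E(v)$ such that $Z_v\Rightarrow_{a,E(u)}Z_u$ whenever $v\to_a u$.

(b) ${\approx_v}=\bigcap_n{\approx^n_v}$.

(c) If $s\approx^n_v t$, then $(v,s)$ and $(v,t)$ satisfy the same $L_{\mathsf{SETL}}$-formulas of epistemic depth at most $n$.

*Proof.* (a) The $\approx_v$ form such a family by (F3) and Lemma 2.4. Given any such family, relate $(v,s)$ to $(v,t)$ when $(s,t)\in Z_v$ or $d(s)=d(t)=0$. This is a bisimulation.

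(b) Induction gives ${\approx_v}\subseteq{\approx^n_v}$. There are finitely many events, so the sequence $\approx^n_u$ is eventually constant for each $u$. Hence the intersections form a family as in (a).

(c) Use induction on formulas. In the case of $[Y]$ with $d(s)=0$, both worlds are bisimilar to $v$. ∎

## 3 Examples

Each example has a single event $\flat$ of depth $0$. In the first two, only agent $a$ has arrows other than the loops at $\flat$, and we drop the subscript $a$.

**Example 3.1 (A Late Disclosure).** Let $\psi$ be epistemic. The action model $U^\psi$ has events $I,A,B$ of depth $1$ and events $I',B'$ of depth $2$, with $YI'=I$ and $YB'=B$. The arrows are
$$I\to A,\quad I\to B,\quad A\to A,\quad B\to B,\quad I'\to B',\quad B'\to B'.$$
The events $B$ and $B'$ have precondition $\psi$, and the others have precondition $\top$. The point is $I'$.

At first the agent is unsure whether $\psi$ was announced ($B$) or nothing happened ($A$). One tick later she is told that it was announced. Write $\Box^{\le n}\psi$ for $\bigwedge_{i\le n}\Box^i\psi$. Induction on $n$ gives
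$$A\approx^n_v B\quad\text{iff}\quad M,v\models\Box^{\le n}\psi. \tag{1}$$

Here the difference between the two events is a matter of common belief. One might therefore expect common knowledge, or at worst a μ-calculus formula, always to suffice for recognizing an event. The next example will refute this.

**Example 3.2 (An Alternating Action).** For $k\ge2$, the action model $U_k$ has events $\flat$, $A_1,\dots,A_k$ and $B_1,\dots,B_{k-1}$. The map $Y$ lowers the index and sends $A_1$ and $B_1$ to $\flat$. Each $A_m$ has precondition $\neg p$, and each $B_m$ has precondition $\top$. The arrows are
$$A_m\to A_m\quad(m\le k),\qquad A_m\to B_m,\quad B_m\to A_m\quad(m<k).$$
The point is $A_k$. Thus the last tick announces that the first event was $A_1$. For $k=2$ there are only four events.

Let $M_\ell$ be the atemporal model with worlds $0,\dots,\ell$, in which $i\to j$ iff $j\ge i-1$, and $p$ holds only at $0$. Then
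$$A_m\not\approx_i B_m\qquad(1\le i\le\ell,\ 0<m<k). \tag{2}$$
Indeed, by Lemma 2.4, the move from $(i,A_m)$ to $(i-1,B_m)$ would have to be matched by $(i-1,A_m)$. If $i=1$, this is not a world. If $i>1$, it is not a match, by induction.

This argument changes sides at every step, and it must always move down. We will see that a μ-calculus formula cannot enforce the descent.

**Example 3.3 (An S5 Version).** We use two agents $a,b$. Any further agents have the identity relation.

For each depth $m$ with $0<m<k$, the action model $U'_k$ has six events $(ce,\pm)_m$, where $ce\in\{AA,AB,BA\}$. The *label* of $(ce,-)_m$ is $c$, and the label of $(ce,+)_m$ is $e$. Within one depth, $\to_a$ relates events with the same label, and $\to_b$ relates events with the same word $ce$. The preconditions are
$$\mathsf{pre}(ce,-)_m=\neg q,\qquad \mathsf{pre}(cA,+)_m=q\wedge\neg p,\qquad \mathsf{pre}(AB,+)_m=q.$$
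The only event of depth $k$ is the point $(AA,-)_k$, with precondition $\neg q$ and all loops. Again $Y$ lowers the index. All epistemic relations are equivalence relations.

Let $T_i$ be the tree whose root has *height* $i$, and in which a node of height $j$ has countably infinitely many children of each height $j'\in\mathbb N$ with $j'\ge j-1$. Heights are just numbers attached to nodes. The *level* of a node is its distance from the root.

The atemporal S5 model $M(T_i)$ has two worlds $x^-,x^+$ for each non-root node $x$.

- The $b$-classes are the sets $\{x^-,x^+\}$.
- There is one $a$-class for each node $u$. It contains $x^-$ for every child $x$ of $u$, and also $u^+$ unless $u$ is the root.
- The letter $q$ holds at all worlds $x^+$, and $p$ holds at those $x^+$ for which $x$ has height $0$.

We claim that, within each depth $m$ with $0<m<k$,
$$(AB,-)\not\approx_{x^-}(cA,-)\qquad\text{for all }x\text{ and }c. \tag{3}$$
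Use induction on the height of $x$. If the two events were equivalent, then a $b$-move and Lemma 2.4 would give $(AB,+)\approx_{x^+}(cA,+)$. This is impossible at height $0$, where the second event is not executable. Otherwise, take a child $y$ of $x$ of smaller height. The $a$-move from $(cA,+)$ to $(AB,-)$ over $y^-$ can be matched only by $(BA,-)$. This contradicts the induction hypothesis.

## 4 Lower Bounds

We first show that splitting an action requires a precondition that tells certain events apart.

**Lemma 4.1 (Obstruction).** Let $(U,s)$ have duration $k\ge2$ and be executable at $(M,w)$. Let $\Phi$ be a set of bisimulation-invariant formulas. Suppose that for every $m$ with $0<m<k$ there are an agent $a$, a world $v$ with $w\to_a v$, and events $t,r\in E(v)$ such that:

1. $s\to_a t$ and $s[m]\to_a r$;
2. $r\not\approx_v t'[m]$ whenever $s\to_a t'$;
3. $(v,t[m])$ and $(v,r)$ agree on $\Phi$.

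Then no sequence of actions of duration less than $k$, with preconditions in $\Phi$, reproduces $(U,s)$ at $(M,w)$.

*Proof.* Suppose that some such sequence does. Its durations sum to $k$, and actions of duration $0$ preserve the bisimilarity class. Let $(F,e)$ be its last action of positive duration. This duration is $k-m$ for some $m$ with $0<m<k$.

By (F1) and (F3), the situation to which $(F,e)$ is applied is bisimilar to $(w,s[m])$. By (F2) we may therefore assume that $((w,s[m]),e)\simeq(w,s)$.

Lemma 2.4 gives an $a$-successor $((v,r_1),e')\simeq(v,t)$. Going back $k-m$ steps gives $(v,r_1)\simeq(v,t[m])$. Hence $\mathsf{pre}(e')$ holds at $(v,t[m])$, and so at $(v,r)$ by condition 3.

Thus $((v,r),e')$ is also an $a$-successor of $((w,s[m]),e)$. By Lemma 2.4 it is bisimilar to some $(v,t')$ with $s\to_a t'$. Going back $k-m$ steps gives $r\approx_v t'[m]$, contrary to condition 2. ∎

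To verify condition 3, we use the evaluation game of the μ-calculus [6]. Fix a finite set $\Phi\subseteq L_\mu$, in negation normal form and with distinct bound variables. Positions are pairs of a world and a subformula. Verifier chooses at disjunctions and diamonds, and Falsifier chooses at conjunctions and boxes. Infinite plays are decided by a parity condition on the sequence of subformulas. A sentence is true exactly when Verifier wins.

The *type* $\mathrm{tp}(x)$ is the set of subformulas $\psi$ of members of $\Phi$ such that Verifier wins from $(x,\psi)$. There are finitely many types, and worlds of the same type agree on $\Phi$.

**Lemma 4.2 (Bisimulation up to Type).** Let $Z$ be a symmetric relation between worlds that satisfy the same letters. Suppose that whenever $xZy$, each epistemic or yesterday move from $x$ to $x'$ is matched by a move of the same kind from $y$ to some $y'$ such that $x'Zy'$ or $\mathrm{tp}(x')=\mathrm{tp}(y')$. Then $Z$-related worlds have the same type.

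*Proof.* Suppose that $xZy$ and Verifier wins from $(x,\psi)$. While playing from $(y,\psi)$, she keeps a shadow play from $(x,\psi)$ in which she follows a winning strategy. Non-modal moves are copied. Her modal moves are transferred from the shadow to the real play, and Falsifier's are transferred in the other direction.

If a transfer ever gives worlds of equal type, then the real position is winning, because the shadow position is. She then switches to a winning strategy for it. Otherwise the worlds remain $Z$-related, and the two plays have the same sequence of subformulas. She therefore wins the real play. ∎

In particular, the type of a world is determined by its letters and the sets of types of its successors under each relation.

**Theorem 4.3 (Finite Models).** For every $k\ge2$ and every finite $\Phi\subseteq L_\mu$, there is a finite atemporal situation at which $(U_k,A_k)$ is executable and is not reproduced by any sequence of actions of duration less than $k$ with preconditions in $\Phi$.

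*Proof.* Let $K$ bound the number of types. Put $\ell=4kK+3$, and work in $M_\ell[U_k]$.

*Three heights with equal types.* For $i\ge1$ and an event $e$, let $S_i(e)$ be the set of types of the $a$-successors of $(i,e)$. These sets decrease with $i$. There are $2k$ events, so the tuple $(S_i(e))_e$ changes at most $2kK$ times. It is therefore constant on three consecutive numbers $h-2,h-1,h\ge1$. By the remark after Lemma 4.2 and induction on $d(e)$,
$$\mathrm{tp}(h-2,e)=\mathrm{tp}(h-1,e)=\mathrm{tp}(h,e)\qquad\text{for all }e. \tag{4}$$

*The relation.* Let $Z$ be the symmetric closure of the set of pairs
$$\big((i,A_m),(i',B_m)\big),\qquad 0<m<k,\quad\text{where } i=i'\ge h\ \text{ or }\ (i,i')=(h,h-1).$$
Related worlds satisfy the same letters. We check the moves.

- A yesterday move stays in $Z$ if $m>1$. If $m=1$, it leads to worlds of equal type by (4).
- A move from $(i,A_m)$ to $(j,A_m)$ can be copied from $(i',B_m)$, since $j\ge i-1\ge i'-1$.
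- A move from $(i,A_m)$ to $(j,B_m)$ has $j\ge h-1$. Answer it with $(\max(j,h),A_m)$. The new pair is in $Z$.
- A move from $(i',B_m)$ to $(j,A_m)$ can be copied if $j\ge i-1$. Otherwise $(i,i',j)=(h,h-1,h-2)$. Answer it with $(h,A_m)$, which has the same type by (4).

By Lemma 4.2, $(h,A_m)$ and $(h,B_m)$ agree on $\Phi$. Now apply Lemma 4.1 with $w=v=h$, $t=A_k$ and $r=B_m$. Condition 2 is (2). ∎

The models in this theorem are finite, so any executable candidate sequence gives a result that differs from the correct one on an $L_{\mathsf{SETL}}$-formula.

**Theorem 4.4 (S5 Models).** Assume there are at least two agents. For every $k\ge2$ and every finite $\Phi\subseteq L_\mu$, there is a countable atemporal S5 situation at which the S5 action of Example 3.3 is executable and is not reproduced by any sequence of actions of duration less than $k$ with preconditions in $\Phi$.

*Proof.* Consider the worlds of depth $m$ in $M(T_i)[U'_k]$, where $0<m<k$. We view them as a directed graph. The $a$-classes are the *vertices* $(u,c)$, where $u$ is a node and $c$ a label. The $b$-classes are the *edges* $(x,ce)$. Such an edge has tail $(\mathrm{parent}(x),c)$ and head $(x,e)$. Its tail end is the world $(x^-,(ce,-)_m)$. Its head end is $(x^+,(ce,+)_m)$, which exists whenever $x$ has positive height.

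*Nodes with equal types.* Regard $T_i$ as a rooted tree with a predicate for height $0$. The updated model is first-order interpretable in finitely many copies of $T_i$, uniformly in $i$. Winning regions of parity games are definable in monadic second-order logic (MSO) [6]. Hence there is a quantifier rank $\rho$ at which MSO expresses all of the following properties of a node $x$:

- a given event, executed at $x^-$ or at $x^+$, gives a world of a given type;
- the vertex $(x,c)$ of a given depth contains a world of a given type.

We use the composition principle for MSO [10]: when rooted trees are joined by edges between their roots in a fixed pattern, the rank-$\rho$ theory of the result depends only on those of the pieces.

For $i\ge1$, it follows that the theory of $T_i$ depends only on the set of theories of the $T_j$ with $j\ge i-1$, since each occurs infinitely often below the root. These finite sets decrease with $i$. So there is $H\ge1$ such that all $T_i$ with $i\ge H$ have the same theory.

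Work in $T_{H+2}$. Call a node *high* if it and all its ancestors have height at least $H$. Cutting the path from the root to a high node leaves pieces isomorphic to trees $T_j$ with $j\ge H$. By composition,
$$\text{high nodes of the same level agree on all the properties listed above.} \tag{5}$$

*The relation.* Given a vertex $(u,c)$, label the path from the root to $u$ alternately with $A$ and $B$, ending with $c$. Call the vertex *safe* if the nodes labeled $A$ have height at least $H+2$ and the nodes labeled $B$ have height at least $H+1$.

A pair of vertices of the same depth and level is *good* if either

- (i) their nodes are high and their labels are equal, or
- (ii) they are both safe and their labels differ.

A pair of edges is good if both its tails and its heads form good pairs. For every good pair of edges, let $Z$ relate the two tail ends, and let it relate the two head ends. Related worlds satisfy the same letters.

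Moves of agents other than $a$ are matched within $Z$. A yesterday move stays in $Z$ or reaches depth $0$, where (5) gives equal types. An $a$-move takes place in a good pair of vertices. In case (i), it can be matched by a world of equal type, by (5).

In case (ii), let the vertices be $(u,A)$ and $(u',B)$. It suffices to pair each edge at either vertex with an edge of the same direction at the other, so as to form a good pair.

- *Outgoing edges.* All children of $u$ and $u'$ are high, and $(y,B)$ is safe for every child $y$ of $u$. Choose a child $y'$ of $u'$ of height $H+2$ or more, so that $(y',A)$ is safe. Then $(y,AB)$ and $(y',BA)$ form a good pair for every $y$. Moreover, $(y,AA)$ and $(z',BA)$ form a good pair for all children $y$ of $u$ and $z'$ of $u'$. This covers all outgoing edges.
- *Incoming edges.* Unless $u$ and $u'$ are the root, these are $(u,AA)$ and $(u,BA)$ on one side, and $(u',AB)$ on the other. The tails of $(u,AA)$ and $(u',AB)$ satisfy (i). The tails of $(u,BA)$ and $(u',AB)$ satisfy (ii).

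So Lemma 4.2 applies. Take a child $x$ of the root of height $H+2$. The edges $(x,AA)$ and $(x,AB)$ form a good pair, so their tail ends agree on $\Phi$. Apply Lemma 4.1 with $w=v=x^-$, $t=(AA,-)_k$ and $r=(AB,-)_m$. Condition 2 is (3). ∎

A sequence of actions has only finitely many preconditions, so we obtain the following.

**Corollary 4.5 (Duration Hierarchy).** For every $k\ge2$, the $k$-tick actions of Examples 3.2 and 3.3 are not equivalent to any sequence of shorter actions over $L_\mu$. In particular, they have no serialization over $L_\mu$.

The theorems also rule out choosing the sequence according to the situation, as long as its members come from a fixed finite set of action models.

## 5 Serialization with Inflationary Preconditions

The *modal iteration calculus* MIC [5] extends modal logic with simultaneous inflationary fixed points. We use it over the modalities $\Box_a$ and $[Y]$, and in its dual form. Variables $X_1,\dots,X_j$ start as the set of all worlds. At each stage, $X_i$ is intersected with the current value of a formula $\varphi_i(X_1,\dots,X_j)$, and at limit stages we take intersections. The variables may occur negatively in the $\varphi_i$. The final values are MIC-definable. This language contains $L_\mu$ and is invariant under bisimulation.

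**Lemma 5.1 (Recognizing Events).** Let $U$ be an action model over $L$, where $L$ is $L_{\mathsf{SETL}}$ or MIC.

(a) There are $L$-formulas $\zeta^n_{s,t}$ and $\chi^n_s$ such that, for all $M$ and $v$ and all events $s,t$ of equal depth,
$$M,v\models\zeta^n_{s,t}\iff s\approx^n_v t,$$
and, if $t\in E(v)$,
$$M[U],(v,t)\models\chi^n_s\iff s\approx^n_v t.$$

(b) There are MIC-formulas $\chi_s$ such that, for $t\in E(v)$ of the same depth as $s$, we have $M[U],(v,t)\models\chi_s$ iff $s\approx_v t$.

*Proof.* (a) Put $\zeta^0_{s,t}=\mathsf{pre}(s)\wedge\mathsf{pre}(t)$ and $\chi^0_s=\langle Y\rangle^{d(s)}\mathsf{pre}(s)$. For each link $R$ on the events of $U$, let $\theta^n_R$ be the Boolean combination of the $\zeta^n_{s,t}$ which says that ${\approx^n_v}=R$. Define
$$\mathit{step}^n_{s,t}=\bigwedge_a\Big(\bigwedge_{s\to_a s'}\Box_a\big(\mathsf{pre}(s')\to\bigvee_{t\to_a t'}\zeta^n_{s',t'}\big)\wedge\bigwedge_{t\to_a t'}\Box_a\big(\mathsf{pre}(t')\to\bigvee_{s\to_a s'}\zeta^n_{s',t'}\big)\Big).$$
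With $j=d(s)$, define
$$\mathit{match}^n_s=\bigwedge_a\Big(\Box_a\bigvee_{s\to_a s'}\chi^n_{s'}\ \wedge\bigwedge_{s\to_a s'}\ \bigwedge_{R\ni(s',s')}\big(\langle Y\rangle^j\Diamond_a\theta^n_R\to\Diamond_a(\langle Y\rangle^j\theta^n_R\wedge\chi^n_{s'})\big)\Big).$$

We claim that $\mathit{step}^n_{s,t}$ at $v$, and $\mathit{match}^n_s$ at $(v,t)$, both say that
$$\{(s,t)\}\Rightarrow_{a,E(u)}{\approx^n_u}\qquad\text{whenever }v\to_a u.$$
Only the second conjunct of $\mathit{match}$ needs an argument. Suppose it holds, and let $v\to_a u$ and $s\to_a s'\in E(u)$. Take $R={\approx^n_u}$. The formula supplies a successor $(u',t')$ of $(v,t)$ with ${\approx^n_{u'}}=R$ and $(s',t')\in R$. Hence $s'\approx^n_u t'$, as required. Conversely, if the displayed condition holds, each implication is witnessed with $u'=u$.

Pairs of depth $0$ always satisfy the displayed condition. We may therefore put
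$$\zeta^{n+1}_{s,t}=\zeta^n_{s,t}\wedge\bigwedge_{i<d(s)}\mathit{step}^n_{Y^is,Y^it},\qquad \chi^{n+1}_s=\chi^n_s\wedge\bigwedge_{i<d(s)}\langle Y\rangle^i\mathit{match}^n_{Y^is}.$$

(b) Represent each $\zeta_{s,t}$ and each $\chi_s$ as the conjunction of its initial formula with a new variable. The recurrences are then the finite stages of one simultaneous MIC induction.

Consider the values of the $\zeta_{s,t}$ at worlds $(v,r)$ with $d(r)=0$, and of the $\chi_s$ at worlds $(v,t)$ with $d(t)=d(s)$. These depend only on earlier values of the same kind. By Lemma 2.6(b), at stage $\omega$ they describe $\approx_v$. The argument for (a), together with Lemma 2.6(a), shows that they never change again. ∎

**Theorem 5.2 (Serialization).** Every action $(U,s)$ over MIC of duration $k\ge1$ has a serialization over MIC. Its successive actions can use the events of $U$ of depths $1,\dots,k$, with their original epistemic relations.

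*Proof.* For $0\le m<k$, let $F_m$ consist of $\flat$ and the events $t$ of $U$ of depth $m+1$. Give $t$ the precondition
$$\chi_{Yt}\wedge\langle Y\rangle^m\mathsf{pre}^U(t),$$
and take $s[m+1]$ as the point. If $d(r)=m$, then $((v,r),t)$ is a world of $M[U][F_m]$ iff $r\approx_v Yt$ and $t\in E(v)$.

Relate each such world to $(v,t)$. Together with $\simeq$, this is a bisimulation:

- The yesterdays are bisimilar, since $r\approx_v Yt$.
- A successor $((u,r'),t')$ is matched by $(u,t')$.
- Given an $a$-successor $(u,t')$ of $(v,t)$, we have $Yt\to_a Yt'\in E(u)$. Lemma 2.6(a) gives $r'$ with $r\to_a r'$ and $r'\approx_u Yt'$. Then $((u,r'),t')$ is a match.

By (F2) and induction, the first $m$ actions are executable at $w$ exactly when $s[m]$ is, and their result is bisimilar to $(w,s[m])$. ∎

Thus an S5 action is serialized by S5 actions. The negative occurrences in $\theta^n_R$ compare what is known about two worlds at the same stage of the induction. Corollary 4.5 shows that no μ-calculus construction can replace this one.

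## 6 Deciding Serializability

We now return to the original language of YDEL.

**Theorem 6.1.** Given an action of positive duration with epistemic preconditions, it is EXPTIME-complete to decide whether it has a serialization over $L_{\mathsf{SETL}}$. Hardness holds for one agent and duration $2$.

### 6.1 A Game for One Tick

Fix the input $(U,s)$, of duration $k$. Call step $m$, for $0\le m<k$, *realizable* if some one-tick action over $L_{\mathsf{SETL}}$ transforms $(M[U],(w,s[m]))$ into a situation bisimilar to $(M[U],(w,s[m+1]))$ whenever $s\in E(w)$.

A serialization exists iff every step is realizable. Necessity follows from (F1)–(F3). For sufficiency, concatenate the actions. To ensure the right executability condition, give the first action a fresh point with precondition $\mathsf{pre}(s)$ and with the outgoing arrows of its old point.

Let $\Sigma$ be the set of subformulas of the preconditions of $U$. An *atom* is a subset $\sigma\subseteq\Sigma$ that respects the Boolean connectives. Put $E(\sigma)=\{t:\mathsf{pre}(t)\in\sigma\}$. Write $\sigma\to_a\sigma'$ if $\Box_a\psi\in\sigma$ always implies $\psi\in\sigma'$. Let $\mathrm{at}(v)$ be the atom true at $v$.

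For a link $C$ on $E(\sigma)$, call $(\sigma,C)$ *consistent* if some atemporal situation $(M,v)$ has $\mathrm{at}(v)=\sigma$ and $C\subseteq{\approx_v}$. Let $\lambda$ be the number of all pairs $(\sigma,C)$.

**Lemma 6.2.** Consistency can be decided in exponential time. In any model, if a link $C$ is contained in $\approx^\lambda_v$, then $(\mathrm{at}(v),C)$ is consistent.

*Proof.* Put an $a$-arrow from $(\sigma,C)$ to $(\sigma',C')$ when $\sigma\to_a\sigma'$ and $C\Rightarrow_{a,E(\sigma')}C'$. In each round, delete every $(\sigma,C)$ for which some $\Box_a\psi\in\Sigma\setminus\sigma$ has no remaining $a$-successor omitting $\psi$. This stabilizes within $\lambda$ rounds.

The survivors form an atemporal model in which each pair satisfies its atom, by induction on formulas. They are consistent by Lemma 2.6(a). Conversely, induction on $n$ shows that $(\mathrm{at}(v),C)$ survives $n$ rounds whenever $C\subseteq{\approx^n_v}$. ∎

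We describe a game for step $m$. Spoiler presents a path through a model and declares some events indistinguishable. He must defend each declaration until Builder has rung a bell twice. Builder constructs the next tick, and must defend her own claims of equivalence forever.

**Definition 6.3 (The Game).** A *state* is a tuple $(\sigma,C,D,G,Z)$. Here $C,D,Z$ are links on $E(\sigma)$, and $G$ is a set of pairs $(r,t)$ of events in $E(\sigma)$ such that $d(r)=m$, $d(t)=m+1$ and $(r,Yt)\in Z$.

Spoiler begins by choosing $\sigma\ni\mathsf{pre}(s)$ with $(\sigma,\emptyset)$ consistent. Initially $C=D=\emptyset$, $G=\{(s[m],s[m+1])\}$, and $Z$ is the identity on $E(\sigma)$. Each round has three parts, in which $\Rightarrow$ means $\Rightarrow_{a,E(\sigma')}$.

1. Spoiler chooses an agent $a$, an atom $\sigma'$ with $\sigma\to_a\sigma'$, and links $C',D'$ on $E(\sigma')$. These must satisfy $C\Rightarrow C'$ and $D\Rightarrow D'$, and $(\sigma',C'\cup D')$ must be consistent. He chooses an equivalence relation ${\sim}\subseteq D'$ on $E(\sigma')$. He may also make a *demand*, consisting of a pair $(r,t)\in G$ and an event $t'\in E(\sigma')$ with $t\to_a t'$.

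2. Builder chooses $G'$ and $Z'$, as in a state with atom $\sigma'$, such that $Z\Rightarrow Z'$. She also chooses a set $c$ that is empty or a $\sim$-class of events of depth $m$. She must satisfy two conditions.
   - *Forth:* if there is a demand, then $(r',t')\in G'$ for some $r'\in c$ with $r\to_a r'$.
   - *Back:* if $(r_1,t_1)\in G$ and $r_1\to_a r_1'\in c$, then $(r_1',t_1')\in G'$ for some $t_1'$ with $t_1\to_a t_1'$.

3. Builder may ring the bell. The next state is $(\sigma',D',\emptyset,G',Z')$ if she does, and $(\sigma',C',D',G',Z')$ otherwise.

A player with no legal move loses. Builder wins an infinite play iff she rings infinitely often.

This is a Büchi game with exponentially many positions. It is positionally determined and can be solved in exponential time [6]. The next two lemmas therefore give the upper bound of Theorem 6.1.

**Lemma 6.4.** If Builder wins, then step $m$ is realizable.

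*Proof.* Fix a positional winning strategy, and let $Q$ be the number of states. Any $Q$ consecutive rounds contain a ring, since otherwise Spoiler could repeat a cycle without rings. Tag each state reached with the number $g<Q$ of rounds completed since the last ring, or since the start. Put $n=\lambda+2Q$.

*The action.* The events of $F$ are $\flat$, a point $e_0$ with precondition $\top$, and all rounds that occur under the strategy. A round records its tagged starting state and both players' moves. Put $e\to_a e'$ when $e'$ uses agent $a$ and starts at the tagged state where $e$ ends. Put $e_0\to_a e'$ when $e'$ uses $a$ and starts at an initial state with tag $0$.

A world $v$ *fits* a round with starting tag $g$ if
$$\mathrm{at}(v)=\sigma',\qquad {\sim}={\approx^n_v},\qquad D'\subseteq{\approx^{n-g}_v},\qquad C'\subseteq{\approx^{n-Q-g}_v}.$$
The precondition of the round says, at $(v,r)$, that $v$ fits it and $r\in c$. This is expressible in $L_{\mathsf{SETL}}$ by Lemma 5.1(a).

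*Following the model.* Fix $(M,w)$ with $s\in E(w)$. Say that $v$ *supports* the tagged end state of each round that it fits. Say also that $w$ supports the initial state with atom $\mathrm{at}(w)$, which is a legal initial state by Lemma 6.2.

If $v$ supports $(\sigma,C,D,G,Z)$ with tag $g$, then
$$\mathrm{at}(v)=\sigma,\qquad D\subseteq{\approx^{n-g+1}_v},\qquad C\subseteq{\approx^{n-Q-g+1}_v}.$$
After a round without a ring, this restates the definition of fitting. After a ring, it holds because the old tag was less than $Q$.

Consequently, for each arrow $v\to_a u$, Spoiler may play
$$\sigma'=\mathrm{at}(u),\qquad {\sim}={\approx^n_u},\qquad D'={\approx^{n-g}_u},\qquad C'={\approx^{n-Q-g}_u},$$
with any permitted demand or none. Consistency follows from Lemma 6.2, since $n-Q-g\ge\lambda$. The world $u$ fits the resulting round.

Let $Z_v$ be the union of the $Z$-components of the states supported by $v$. The preceding paragraph shows that $Z_v\Rightarrow_{a,E(u)}Z_u$ whenever $v\to_a u$. Hence $Z_v\subseteq{\approx_v}$ by Lemma 2.6(a).

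*The bisimulation.* Relate a world $((v,r),e)$ of $M[U][F]$ to $(v,t)$ whenever $(r,t)$ belongs to the $G$-component of the end state of $e$. Also relate $((w,s[m]),e_0)$ to $(w,s[m+1])$.

Related worlds have bisimilar yesterdays, since $(r,Yt)\in Z_v$. A successor $(u,t')$ is matched by playing the Spoiler move above with demand $(r,t),t'$ and applying Forth. A successor $((u,r'),e')$ has $r'$ in the set $c$ of $e'$, so it is matched by applying Back. Together with $\simeq$, the relation is therefore a bisimulation. ∎

**Lemma 6.5.** If step $m$ is realizable, then Builder wins.

*Proof.* Let $(F,e_0)$ realize the step, with preconditions of epistemic depth at most $n\ge1$. Suppose that Spoiler has a winning strategy. Consider the plays that follow it and in which Builder rings exactly in rounds $n,2n,3n,\dots$.

*The model.* Form a tree whose root $w$ is Spoiler's initial choice, and whose other nodes are the finite plays of this kind that end with a move of Spoiler. Each node is an $a$-successor of its parent, where $a$ is the agent in that last move.

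Every node $v$ carries a consistent pair: $(\sigma,\emptyset)$ at the root, and $(\sigma',C'\cup D')$ elsewhere. Take a disjoint atemporal situation $(M_v,v^*)$ witnessing its consistency. Give $v$ the letters of $v^*$, and add arrows from $v$ to all successors of $v^*$. Call the resulting atemporal model $M$. By induction on formulas, each node satisfies its atom. In particular, $s\in E(w)$.

*Declarations last for $n$ steps.* We claim that the relation $\sim$ chosen at a node $v$ is contained in $\approx^n_v$. At a descendant $j\le n$ steps below $v$, let $P$ be the link $D'$ chosen there if the bell has not rung since $v$, and let $P$ be the link $C'$ otherwise. The bell rings at most once in this interval.

For $j<n$, the rules give $P\Rightarrow P'$ along each tree arrow. Consistency and Lemma 2.6(a) give $P\Rightarrow{\approx_u}$ along each arrow to an added world $u$. Downward induction on $j$ now gives $P\subseteq{\approx^{n-j}}$ at that descendant. At $j=0$, this proves the claim.

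*Defeating the strategy.* Builder plays along the tree, ringing on schedule. At node $v$ she keeps an event $e$ of $F$ and maintains
$$Z\subseteq{\approx_v},\qquad ((v,r),e)\simeq(v,t)\quad\text{for all }(r,t)\in G.$$
This holds initially with $e=e_0$.

When Spoiler moves to $u$, she chooses $Z'={\approx_u}$. If there is no demand, she takes $c=G'=\emptyset$. Given a demand $(r,t),t'$, Lemma 2.4 supplies an $a$-successor $((u,r'),e')\simeq(u,t')$ of $((v,r),e)$. She takes $c$ to be the $\sim$-class of $r'$, and
$$G'=\{(r_1',t_1'): d(r_1')=m\text{ and }((u,r_1'),e')\simeq(u,t_1')\}.$$
Every pair in $G'$ satisfies $r_1'\approx_u Yt_1'$, by (F1) and (F3). Forth holds by construction.

By the claim and Lemma 2.6(c), $\mathsf{pre}(e')$ holds at $(u,r_1')$ for every $r_1'\in c$. So if $(r_1,t_1)\in G$ and $r_1\to_a r_1'\in c$, then $((u,r_1'),e')$ is a successor of $((v,r_1),e)$. Lemma 2.4 now gives Back.

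Thus Builder is never stuck and keeps ringing. This contradicts the choice of Spoiler's strategy. ∎

### 6.2 Hardness

It is EXPTIME-complete to decide whether a one-agent epistemic formula $\varphi$ is *globally satisfiable*, that is, true at every world of some Kripke model [15].

Take letters $p,q$ not in $\varphi$. Obtain $\varphi^q$ by recursively replacing each $\Box\chi$ with $\Box(q\to\chi)$, and put
$$\psi=\neg p\wedge\Diamond\top\wedge\varphi^q.$$
We show that the action $(U^\psi,I')$ of Example 3.1 has a serialization over $L_{\mathsf{SETL}}$ iff $\varphi$ is not globally satisfiable.

*Suppose $\varphi$ is not globally satisfiable.* Then neither is $\psi$, since deleting the arrows into $\neg q$-worlds turns a global model of $\varphi^q$ into one of $\varphi$. By compactness, some $\Box^{\le n}\psi$ is unsatisfiable. Hence $\Box^{\le n}\langle Y\rangle\psi$ is false at every world $(v,A)$. It is true at every world $(v,B)$.

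Use the depth-$1$ part of $U^\psi$ as the first action, with point $I$. Use $I'$ and $B'$ as the second, with point $I'$, giving $B'$ this formula as its precondition. The part of the result reachable from the point is bisimilar to that produced by $U^\psi$.

*Suppose $\varphi$ is true throughout a model.* Replace each world $w$ by two copies $(w,0)$ and $(w,1)$, with $q$ true only at the second. Put $(w,i)\to(v,1)$ when $w\to v$, and put $(w,i)\to(w,0)$. Then $\Diamond\top\wedge\varphi^q$ holds everywhere.

Given $n$, unravel this model into a tree with root $w$, and make $p$ true exactly at distance $n+2$ from $w$. At a child $v$ of the root, (1) gives $A\approx^n_v B$ and $A\not\approx_v B$. Apply Lemmas 2.6(c) and 4.1 with $t=B'$ and $r=A$. They exclude every serialization whose preconditions have epistemic depth at most $n$. Since $n$ was arbitrary, there is no serialization.

As EXPTIME is closed under complement, this completes the proof of Theorem 6.1. ∎

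## 7 Connections with Previous Work

Ordinary action models are closed under composition [1]. Our question goes in the opposite direction, and it has force because the yesterday operator keeps each intermediate model visible. The one-tick approach is due to Sack [14] and Yap [16]. The examples in [13] show that the number of updates may differ from the time elapsed. Corollary 4.5 shows that this difference cannot always be removed by choosing other updates over $L_\mu$.

The closest earlier result is the representation theorem of van Benthem, Gerbrandy, Hoshi and Pacuit [3]. It recovers successive action models from a given temporal forest that satisfies, among other conditions, bisimulation invariance. Preconditions are obtained there from a finiteness assumption or from infinitary formulas, and they depend on the forest. Here one finite sequence must work for all initial models.

PDL and the μ-calculus are both closed under product update [2, 4]. They can therefore say beforehand what an event will make true. Theorems 4.3 and 4.4 show that they cannot always say afterwards which event occurred, even when its effects determine this. Dawar, Grädel and Kreutzer [5] introduced MIC and proved it more expressive than the μ-calculus. That separation does not give our lower bound, because a precondition need only be correct on the models produced by one fixed action.

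Several of our tools are borrowed. The models $M_\ell$ are finite parts of Makinson's recession frame [9]. The $A/B$ pattern resembles the standard examples separating the levels of nested simulation [7]. Lemma 4.2 is a form of the familiar "bisimulation up to" technique, and Lemma 6.2 uses Pratt's elimination method [12]. The bell adapts the alternating-color technique of Kupferman, Piterman and Vardi [8]. Theorem 6.1 is related to Otto's decision procedure for modal definability of μ-calculus formulas [11], although our problem asks for an entire action model.

## 8 Conclusion

The embedding of YDEL into RDETL has no converse at the level of updates. Each additional tick gives actions that cannot be assembled from shorter ones, even with μ-calculus preconditions. Inflationary preconditions restore the converse. For actions with epistemic preconditions, the cases in which it already holds in YDEL can be recognized in exponential time, and the problem is complete for that class.

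Two restrictions remain. Our S5 counterexamples are infinite, and we do not know whether μ-calculus preconditions suffice on finite S5 models. The decision procedure concerns equivalence over all restricted models. It does not cover equivalence over S5 models alone, or input actions whose preconditions mention the past.

## References

1. A. Baltag and L. S. Moss. Logics for epistemic programs. *Synthese* 139, 2004.
2. J. van Benthem, J. van Eijck and B. Kooi. Logics of communication and change. *Information and Computation* 204, 2006.
3. J. van Benthem, J. Gerbrandy, T. Hoshi and E. Pacuit. Merging frameworks for interaction. *Journal of Philosophical Logic* 38, 2009.
4. J. van Benthem and D. Ikegami. Modal fixed-point logic and changing models. In *Pillars of Computer Science*, LNCS 4800, 2008.
5. A. Dawar, E. Grädel and S. Kreutzer. Inflationary fixed points in modal logic. *ACM Transactions on Computational Logic* 5(2):282–315, 2004.
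6. E. Grädel, W. Thomas and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
7. J. F. Groote and F. Vaandrager. Structured operational semantics and bisimulation as a congruence. *Information and Computation* 100, 1992.
8. O. Kupferman, N. Piterman and M. Y. Vardi. From liveness to promptness. *Formal Methods in System Design* 34, 2009.
9. D. Makinson. A normal modal calculus between T and S4 without the finite model property. *Journal of Symbolic Logic* 34, 1969.
10. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic* 126, 2004.
11. M. Otto. Eliminating recursion in the μ-calculus. In *STACS*, 1999.
12. V. R. Pratt. Models of program logics. In *FOCS*, 1979.
13. B. Renne, J. Sack and A. Yap. Logics of temporal-epistemic actions. arXiv:1411.6279, 2014.
14. J. Sack. Temporal languages for epistemic programs. *Journal of Logic, Language and Information* 17, 2008.
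15. E. Spaan. *Complexity of Modal Logics*. PhD thesis, University of Amsterdam, 1993.
16. A. Yap. Dynamic epistemic logic and temporal modality. In *Dynamic Formal Epistemology*, Springer, 2011.
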